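# Exact Recovery in Directed Stochastic Block Models with Arbitrarily Dependent Outgoing Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact-recovery threshold of the directed stochastic block model when the edges leaving each vertex are dependent in an arbitrary, unknown way. Only the marginal edge probabilities and the independence of different senders are assumed. Such dependence can create spurious communities stronger than the true ones, and it defeats neighborhood smoothing and singular-vector methods even on dense graphs. We show that exact recovery nevertheless remains possible at logarithmic degree. The sharp threshold, and the optimal error exponent below it, are given by the Chernoff–Hellinger divergence between incoming connection profiles. The block matrix may be asymmetric and of any rank, and the number of communities may be unknown and growing. For fixed parameters, the threshold is attained in polynomial time whenever the weighted block matrix has no nontrivial Jordan block at zero. This follows from a new eigenspace perturbation bound that needs only independent rows and bounded variances. With one such Jordan block, recovery can be as hard as noisy 3-XOR.

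*Key words and phrases:* stochastic block model; directed networks; exact recovery; dependent edges; sharp threshold; non-Hermitian random matrices

## 1. Introduction

The stochastic block model (SBM) of Holland et al. (1983) combines two assumptions: the probability of an edge depends only on the communities of its endpoints, and different vertex pairs are independent. Under both, the boundary of exact recovery is known precisely (Abbe et al., 2016; Mossel et al., 2016; Abbe and Sandon, 2015). Directed networks have been treated by singular-vector methods (Rohe et al., 2016; Wang et al., 2020). Aalipur and Qin (2026) instead adapt the neighborhood smoothing of Zhang et al. (2017). They obtain exact recovery from the separation of connection profiles, without a spectral gap, in a model where each vertex has the same label as a sender and as a receiver.

Independence is especially doubtful in directed networks, because all edges leaving a vertex are produced by one agent. An author cites related papers together, and a survey respondent may name a whole circle of friends or nobody. In the connectome studied by Aalipur and Qin, 64 of the 116 motor neurons have no outgoing edge, although their mean out-degree is 3.75. A block with independent edges would contain fewer than three such vertices on average. Robustness to misspecification is among the problems those authors leave open.

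We remove every restriction on the joint law of the edges leaving a vertex, apart from their marginal probabilities. Two lines of earlier work are closest.

The first relaxes the SBM. Yuan and Qu (2021) model within-community correlation and use several sampled networks. Cohen-Addad et al. (2022) give each sender its own probabilities but keep its edges independent. Agterberg et al. (2022) permit dependence within rows of the noise, provided the signal dominates the noise covariance. Ding et al. (2021) allow an adversary to alter a small fraction of the edges. Here there is one network, every row is affected, and the noise may exceed the signal in operator norm.

The second concerns eigenvectors of asymmetric matrices, whose advantages were shown for independent entries by Chen et al. (2021), Bordenave et al. (2023), and Coste and Stephan (2021). Bordenave et al. (2022) and Mohanty and Rajaraman (2025) bound the spectral radius of matrices with independent entries through the second moment of the characteristic polynomial. We use that idea.

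We know of no earlier recovery guarantee, even of consistency, under unrestricted dependence within rows. Our contributions are the following.

(i) We find the sharp exact-recovery threshold and the minimax error exponent, with no rank or eigenvalue condition.

(ii) We prove a perturbation bound for left eigenspaces of matrices with independent rows. It gives a polynomial-time procedure that attains the threshold for all nonsingular block matrices, all symmetric ones, and generic ones of any rank.

(iii) Under the noisy 3-XOR hypothesis, we exhibit a fixed block matrix for which logarithmic degree suffices statistically, while degree $n^{1/4-\delta}$ does not suffice computationally.

(iv) We show that recovery becomes impossible, even in dense graphs, if edge directions are discarded or if senders and receivers carry unrelated labels.

Section 2 defines the model, Section 3 the procedures, and Section 4 their guarantees. Section 5 concludes. All proofs are in the Supplementary Material.

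## 2. Framework

Let $K\ge2$, let $\boldsymbol\rho$ be a probability vector on $[K]$, let $\mathbf B\in[0,1]^{K\times K}$, and let $0<\gamma\le1$. All of these may depend on $n$. An assignment $\pi:[n]\to[K]$ has communities $V_a=\pi^{-1}(a)$ of sizes $n_a$. We call it *admissible* if $|n_a/n-\rho_a|\le n^{-1/5}$ for every $a$. Independent labels with law $\boldsymbol\rho$ are admissible with probability tending to one. Put
$$
P_{ij}=\gamma B_{\pi(i)\pi(j)},\qquad d=n\gamma .
$$

The model $\mathcal M_n$ consists of all admissible $\pi$, together with all laws of a zero-diagonal matrix $\mathbf A\in\{0,1\}^{n\times n}$ such that
$$
\text{the rows of }\mathbf A\text{ are independent},\qquad \mathbb P(A_{ij}=1)=P_{ij}\quad(i\ne j). \tag{2.1}
$$
The row laws may differ from one another. They may depend on $\pi$ and on any fixed unobserved attributes of the vertices.

For a labeling $\widehat\pi$ by positive integers, the loss is
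$$
\ell(\widehat\pi,\pi)=\min_{\varphi}\frac1n\#\{i:\widehat\pi(i)\ne\varphi(\pi(i))\},
$$
where $\varphi$ ranges over permutations of $[K]$. *Exact recovery* means $\inf_{\mathcal M_n}\mathbb P\{\ell(\widehat\pi,\pi)=0\}\to1$.

The columns of $\mathbf B$ are the incoming profiles. Their separation and their Chernoff–Hellinger divergence are
$$
\Delta=\min_{b\ne c}\sum_a\rho_a|B_{ab}-B_{ac}|,
$$
$$
H_n=d\,\min_{b\ne c}\max_{0\le\tau\le1}\sum_a\rho_a\left\{(1-\tau)B_{ab}+\tau B_{ac}-B_{ab}^{1-\tau}B_{ac}^{\tau}\right\}.
$$
At $\tau=1/2$ the expression in braces is at least $(B_{ab}-B_{ac})^2/8$. Jensen's inequality therefore gives
$$
H_n\ge d\Delta^2/8. \tag{2.2}
$$

**Example (spurious communities).** Let $z_i,w_i,\xi_i$ be independent uniform signs. Given these, draw independent edges with probabilities
$$
\tfrac12+\tfrac18z_iz_j+\tfrac38\xi_iw_j .
$$
Conditional on $z$ and $w$, this satisfies (2.1) with $K=2$ and labels $z$, because $\xi_i$ is private to sender $i$. The two leading right singular vectors align with $\mathbf 1$ and $w$, and the left ones with $\mathbf 1$ and $\xi$. None is correlated with $z$. The row-wise bound of Aalipur and Qin (2026), applied with labels $(z_i,w_i,\xi_i)$, shows that neighborhood smoothing converges to the displayed matrix rather than to $\mathbf P$.

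Throughout, $\kappa=d^{-1/100}$. The letters $C$ and $c$, when not indices, denote positive absolute constants. We write $\|\cdot\|$ for the operator or Euclidean norm and $\sigma_r(\cdot)$ for the $r$th largest singular value.

## 3. Methodology

The edges entering a vertex are produced by other senders, so they are independent of its own row. We therefore form groups of vertices from *incoming* edges and average *outgoing* rows within those groups.

Each vertex is placed in a landmark set $\mathcal A$ independently with probability $q=\kappa^5$. The landmark rows give an initial labeling $\widetilde\pi$ of all vertices, by either of two methods. The remaining rows refine it.

### 3.1 Initial labels via list pruning

Set
$$
\epsilon=\kappa^6,\quad T=\lceil\kappa^{-7}\rceil,\quad L=\lfloor2/\kappa\rfloor,\quad p=\frac q{T+1},\quad m=np,\quad d_0=dp .
$$
Assign the landmarks independently and uniformly to layers $S_1,\ldots,S_{T+1}$, and put $S_{T+2}=[n]$. A candidate labeling $\sigma:S_t\to[L]$ defines a smoothed array
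$$
x^\sigma_{ja}=\frac1{d_0}\sum_{i\in S_t:\ \sigma(i)=a}A_{ij},\qquad j\in S_{t+1},\ a\in[L].
$$
For an array with rows $x_j$ indexed by a set $S$, let $\|x\|_*=|S|^{-1}\sum_j\|x_j\|_1$.

Call an array *clustered* if its distinct rows are at $\ell_1$ distance at least $\kappa/2$, and each of them occurs for at least a fraction $\kappa/2$ of the indices. A clustered array has $k\le L$ distinct rows and induces a labeling with values in $[k]$.

Let $\mathcal L_1$ contain all maps $S_1\to[L]$. For $t=1,\ldots,T+1$, proceed as follows.

1. Choose a maximal subset of $\{x^\sigma:\sigma\in\mathcal L_t\}$ whose pairwise $\|\cdot\|_*$ distances exceed $\epsilon$.
2. For each chosen array within $2\epsilon$ of some clustered array, select one such clustered array and put its labeling in $\mathcal L_{t+1}$.

Let $\widetilde\pi$ be a member of $\mathcal L_{T+2}$ with the most classes. Choices follow a fixed rule, and the output is arbitrary if a step is undefined.

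Enumerating labelings of a small sample is a classical device (Arora et al., 1999). The new issue is that a list can overfit the rows used to evaluate it, since a few senders may produce most of the edges. We show that the pruning rounds shrink the list enough for every distribution of out-degrees.

### 3.2 Initial labels via left eigenvectors

Let $Y_{ij}=q^{-1}\mathbf 1\{i\in\mathcal A\}A_{ij}$. Let $\widehat{\boldsymbol\Pi}$ be the orthogonal projector onto the left invariant subspace of $\mathbf Y$ belonging to its eigenvalues of modulus at least $\kappa d/6$.

Measure distances between vertices by the Euclidean distances between rows of $\widehat{\boldsymbol\Pi}$, and put $\delta_0=\kappa/\sqrt{2n}$. While some unlabeled vertex has at least $\kappa n/4$ unlabeled vertices within distance $\delta_0/4$, form a new class from all unlabeled vertices within $\delta_0/2$ of it. Add any leftover vertices to the first class. This defines $\widetilde\pi$.

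### 3.3 Community detection via incoming profiles

Let $\widehat K$ be the number of classes of $\widetilde\pi$. For $a,b\in[\widehat K]$, define
$$
N_{aj}=\sum_{i\notin\mathcal A:\ \widetilde\pi(i)=a}A_{ij},\qquad
\widehat\mu_{ab}=\frac1{|\widetilde\pi^{-1}(b)|}\sum_{j:\ \widetilde\pi(j)=b}N_{aj}.
$$
The final labels are
$$
\widehat\pi(j)\in\arg\max_b\sum_a\left(N_{aj}\log\widehat\mu_{ab}-\widehat\mu_{ab}\right). \tag{3.1}
$$
This is a pseudo-likelihood step (Amini et al., 2013), restricted to incoming edges. The two-stage design follows Abbe and Sandon (2015) and Gao et al. (2017).

### 3.4 Inputs and computational cost

Neither procedure is given $K$, $\boldsymbol\rho$, $\mathbf B$, or the row laws. Both use the scale $\gamma$. For fixed $\mathbf B$, an upper bound on $\gamma$ within a factor $d^{o(1)}$ suffices, because the factor can be absorbed into $\mathbf B$.

List pruning is an exhaustive search. The eigenvector method and the refinement run in polynomial time, since invariant subspaces of the integer matrix $q\mathbf Y$ can be computed to exponential accuracy in polynomial time (Cai, 1994).

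## 4. Theoretical Properties

We start with the deterministic fact that lets list pruning identify both the partition and the number of communities.

**Lemma 1 (Nearby arrays have matching partitions).** *Suppose $16\kappa^5<\kappa/2$. Let $y$ be clustered with $k$ classes. Let the rows of $y'$ be constant on each class of a partition with $k'$ classes, and suppose $\|y-y'\|_*\le4\epsilon$. Then $k\le k'$. If $k=k'$, the two partitions agree outside a fraction $16\kappa^5$ of the indices.*

**Assumption 1.** As $n\to\infty$, $d\to\infty$. For all large $n$, the quantities $\min_a\rho_a$, $\min_{a,b}B_{ab}$, and $\Delta$ are at least $\kappa$.

When $d\to\infty$, this covers every fixed positive $\boldsymbol\rho$ and every fixed positive $\mathbf B$ with distinct columns. It also allows $K$ to grow as a power of $d$. We have not optimized the exponent $1/100$.

**Theorem 1 (Sharp threshold).** *Suppose Assumption 1 holds.*

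*(a) List pruning followed by (3.1) satisfies*
$$
\inf_{\mathcal M_n}\mathbb P\left\{\widehat K=K,\ \ \ell(\widehat\pi,\pi)\le e^{-(1-C\kappa)H_n}\right\}\to1 .
$$
*In particular, it achieves exact recovery if $\liminf H_n/\log n>1$.*

*(b) If $\limsup H_n/\log n<1$, then every estimator, even one given $K,\boldsymbol\rho,\mathbf B,\gamma$, satisfies*
$$
\sup_{\mathcal M_n}\mathbb P\left\{\ell(\widehat\pi,\pi)\ge e^{-(1+\kappa)H_n}\right\}\to1 .
$$
*In particular, exact recovery is impossible.*

By (2.2), part (a) gives a vanishing error proportion however slowly $d$ diverges. Transposition gives the corresponding theorem for independent columns and outgoing profiles.

### 4.1 Comparison with classical exact-recovery thresholds

Take two balanced communities with edge probabilities $\alpha\log n/n$ within and $\beta\log n/n$ between them. Theorem 1 places the threshold at
$$
(\sqrt\alpha-\sqrt\beta)^2=2 .
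$$
With independent edges, symmetrizing the graph and applying the undirected theory (Abbe et al., 2016; Mossel et al., 2016) succeeds when $(\sqrt\alpha-\sqrt\beta)^2>1$. Doubling that degree thus pays for arbitrary dependence.

For fixed parameters, Aalipur and Qin (2026) require independent edges and degree of order $n^{3/4}(\log n)^{1/4}$. Theorem 1 needs degree of order $\log n$. Their theorem does allow $K$ to grow faster in dense graphs than Assumption 1 does.

Two features of their model, edge orientation and a common label for both roles of a vertex, are indispensable here.

**Proposition 1.** *In each setting below there is a fixed positive symmetric $\mathbf B$ with distinct columns, with $\gamma=1$ and uniform $\boldsymbol\rho$, for which every estimator has loss at least $1/5$ with worst-case probability at least $1/2-o(1)$.*

*(a) The model is $\mathcal M_n$, but only the undirected graph $\max(A_{ij},A_{ji})$ is observed.*

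*(b) The rows are independent, the marginals are $B_{\pi'(i)\pi(j)}$ for two unrelated admissible assignments, and the target is $\pi$.*

### 4.2 Recovery in polynomial time

In the example of Section 2, $\|\mathbf A-\mathbf P\|$ is of order $n$, so perturbation bounds based on the operator norm are uninformative. Left eigenspaces nevertheless behave as if the noise were of order $\sqrt n$.

**Theorem 2 (Left eigenspaces under row independence).** *Let $\mathbf P$ be any real $n\times n$ matrix of rank $r$. Let the columns of $\mathbf U$ be an orthonormal basis of its row space, and suppose $\sigma_r(\mathbf U^\top\mathbf P\mathbf U)\ge\lambda>0$. Let $\mathbf Y$ be a real random matrix with independent rows and $\operatorname{Var}(Y_{ij})\le s^2/n$. Suppose $\mathbb E\mathbf Y-\mathbf P$ is diagonal with norm at most $s$.*

*If $0<\eta\le\lambda/(16\|\mathbf P\|)$, the following hold with probability at least $1-Crs^2/(\eta\lambda)^2$.*

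*(a) Counting multiplicities, $r$ eigenvalues of $\mathbf Y$ have modulus at least $\lambda/2$, and all others have modulus below $\lambda/4$.*

*(b) The orthogonal projector $\widehat{\boldsymbol\Pi}$ onto the left invariant subspace of those $r$ eigenvalues satisfies $\|\widehat{\boldsymbol\Pi}-\mathbf U\mathbf U^\top\|\le3\eta$.*

Put $\overline{\mathbf B}=\operatorname{diag}(\boldsymbol\rho)^{1/2}\,\mathbf B\operatorname{diag}(\boldsymbol\rho)^{1/2}$ and $r=\operatorname{rank}\mathbf B$.

**Assumption 2.** For all large $n$, $\sigma_r(\overline{\mathbf B}^{\,2})\ge\kappa$.

For fixed parameters, this says that $\overline{\mathbf B}$ has no Jordan block of size two or more at zero. It holds for nonsingular $\mathbf B$, for symmetric $\mathbf B$, and for generic $\mathbf B$ of any given rank.

**Theorem 3.** *Under Assumptions 1 and 2, the eigenvector method followed by (3.1) satisfies the conclusion of Theorem 1(a).*

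Assumption 2 cannot simply be dropped, subject to a standard average-case conjecture (see Feige, 2002; Alekhnovich, 2003; Barak and Moitra, 2016). We use it in the following form.

**Noisy 3-XOR hypothesis.** Let $x$ be uniform on $\{\pm1\}^N$. Observe each triple $(f,g,h)\in[N]^3$ independently with probability $N^{-3/2-\delta}$, together with $x_fx_gx_h$ negated independently with probability $1/4$. For each fixed $\delta>0$, no randomized polynomial-time algorithm finds $x$ up to sign with probability tending to one.

**Theorem 4.** *Index four equally weighted communities by $\{\pm1\}^2$, and let*
$$
B_{ab}=\frac12+\frac{a_1a_2(2b_1+b_2)}{12},\qquad d=n^{1/4-\delta},\quad 0<\delta<\tfrac14 .
$$
*Under the noisy 3-XOR hypothesis, no randomized polynomial-time estimator achieves exact recovery over $\mathcal M_n$.*

This matrix is positive and has distinct columns, so Theorem 1 applies already at logarithmic degree. It has one $2\times2$ Jordan block at zero. Theorem 4 is our only conditional result.

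## 5. Conclusions

Exact recovery in a directed SBM does not require independent edges. Independence of senders suffices, and the worst-case cost of dependence is precisely the information a vertex's outgoing edges carry about its own label. Profile separation determines what is statistically possible, while the Jordan structure of the block matrix affects what is computationally possible.

Three questions remain:

(i) to classify all block matrices that admit polynomial-time recovery;

(ii) to find the fastest growth of $K$ for which the threshold persists;

(iii) to allow dependence between rows, such as reciprocity, at the same time.

# Supplementary Material: Proofs

Except in Section S.3, which is nonasymptotic, $n$ is taken sufficiently large. All upper bounds are uniform over $\mathcal M_n$. We use repeatedly that
$$
K\le\kappa^{-1}\le L,\qquad n^{-1}\le\kappa^{100},\qquad p\asymp\kappa^{12},\qquad d_0\asymp\kappa^{-88}.
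$$
We also use that a sum $Z$ of independent $[0,1]$-valued variables satisfies
$$
\operatorname{Var}Z\le\mathbb EZ. \tag{S.1}
$$

A labeling of a set $S$ is called *accurate* if it has exactly $K$ classes and, after renaming them, differs from $\pi$ on at most $16\kappa^5|S|$ vertices.

## S.1 Proof of Lemma 1

Call $j$ good if $\|y_j-y'_j\|_1<\kappa/4$. By Markov's inequality, the other indices form a fraction at most $16\epsilon/\kappa=16\kappa^5<\kappa/2$. Hence every class of $y$ contains a good index.

Two good indices in the same class of $y'$ have $y$-rows at distance less than $\kappa/2$, so those rows are equal. This defines a surjection from the classes of $y'$ that contain a good index onto the classes of $y$. Thus $k\le k'$. If $k=k'$, the map is a bijection, and the partitions agree on the good indices. ∎

## S.2 Proof of Theorem 1 (Sharp Threshold)

### S.2.1 Auxiliary lemmas

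The first lemma shows that senders of small out-degree concentrate well enough to withstand a long list. For $u\in[0,1]$, let $x^{\sigma,u}$ be the part of $x^\sigma$ contributed by senders whose total out-degree $\deg(i)$ is at most $nu$. Thus $x^{\sigma,0}=0$ and $x^{\sigma,1}=x^\sigma$.

**Lemma 2 (Concentration).** *Fix layers with $|S_t|\le2m$ and $|S_{t+1}|\ge m/2$. For each fixed $\sigma:S_t\to[L]$ and $u\in(0,1]$,*
$$
\mathbb P\{\|x^{\sigma,u}-\mathbb Ex^{\sigma,u}\|_*>\epsilon/10\}\le\exp(-c\kappa^{-64}/u).
$$

*Proof.* Write $x^{\sigma,u}=\sum_{i\in S_t}X_i$, where $X_i$ is the contribution of sender $i$. These arrays are independent, and
$$
\|X_i\|_*\le\frac{nu}{d_0|S_{t+1}|}\le\beta:=\frac{2u}{pd_0},\qquad
\sum_i\mathbb E\|X_i\|_*\le\frac{|S_t|\gamma}{d_0}\le2 .
$$
Let $Z=\|x^{\sigma,u}-\mathbb Ex^{\sigma,u}\|_*$. In each row of $x^{\sigma,u}$, the variances of the $L$ entries sum to at most $2/d_0$. Therefore $\mathbb EZ\le\sqrt{2L/d_0}\le\epsilon/20$.

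For the deviation we use the martingale argument of Yurinskii (1974). The variable $Z_i=\|x^{\sigma,u}-X_i-\mathbb Ex^{\sigma,u}\|_*$ does not depend on $X_i$, and $|Z-Z_i|\le\|X_i\|_*$. The $i$th Doob increment of $Z$ thus equals that of $Z-Z_i$. It is bounded by $2\beta$ and has conditional variance at most $\mathbb E\|X_i\|_*^2$. These variances sum to at most $2\beta$. The martingale Bernstein inequality (Freedman, 1975) gives
$$
\mathbb P\{Z>\mathbb EZ+y\}\le\exp\left\{-\frac{y^2}{4\beta+4\beta y/3}\right\}.
$$
Take $y=\epsilon/20$ and note that $\epsilon^2pd_0\asymp\kappa^{-64}$. ∎

The second lemma will show that senders of large out-degree generate few distinguishable arrays.

**Lemma 3 (Covering).** *Let $\mathbf G$ have $k$ rows and columns indexed by $S$. The arrays $\bigl(\sum_{i:\sigma(i)=a}G_{ij}\bigr)_{j,a}$, for $\sigma\in[L]^k$, are covered by at most*
$$
\exp\left\{C\kappa^{-14}\,k\|\mathbf G\|_F^2/|S|\right\}
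$$
*balls of $\|\cdot\|_*$-radius $\epsilon/10$.*

*Proof.* With independent standard Gaussian vectors $g_1,\ldots,g_L$, the Gaussian width of this set is
$$
w=\sum_i\mathbb E\max_a\langle\mathbf G_{i\cdot},g_a\rangle\le\sqrt L\sum_i\|\mathbf G_{i\cdot}\|\le\sqrt{Lk}\,\|\mathbf G\|_F .
$$
Sudakov's inequality (Vershynin, 2018, Section 7.4) bounds the logarithm of its Euclidean covering number at radius $\varrho$ by $Cw^2/\varrho^2$. Since $\|x\|_*\le\sqrt{L/|S|}\,\|x\|_F$, take $\varrho=(\epsilon/10)\sqrt{|S|/L}$. Finally, $L^2\epsilon^{-2}\le4\kappa^{-14}$. ∎

**Lemma 4 (List pruning).** *Under Assumption 1, list pruning returns an accurate labeling of $[n]$ with probability tending to one.*

*Proof.* **Step 1: degree quantiles.** Define a deterministic probability measure on $(0,1]$ by
$$
\nu(F)=\frac{\sum_i\mathbb E[\deg(i)\,\mathbf 1\{\deg(i)/n\in F\}]}{\sum_i\mathbb E\deg(i)} .
$$
Put $u_0=0$ and $u_T=1$. For $0<t<T$, let $u_t>0$ be the lower $t/T$ quantile of $\nu$. Each open interval $(u_{t-1},u_t)$ then has measure at most $1/T$. These numbers enter only the analysis.

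In round $t\le T$, call sender $i$ *light* if $\deg(i)\le nu_{t-1}$, *intermediate* if $nu_{t-1}<\deg(i)<nu_t$, and *heavy* otherwise. Heavy senders have degree at least $nu_t$. Let
$$
w^t_{ij}=\mathbb P\{A_{ij}=1,\ i\text{ is intermediate in round }t\}.
$$
Then $w^t_{ij}\le\gamma$, $w^t_{ii}=0$, and $\sum_{i,j}w^t_{ij}\le n^2\gamma/T$.

**Step 2: the layers.** By Hoeffding's inequality, with probability tending to one, $|S_t\cap V_a|$ is within $n^{2/3}$ of $pn_a$ for all $t\le T+1$ and all $a$. On that event,
$$
\bigl|\,|S_t\cap V_a|/m-\rho_a\bigr|\le2\kappa^{20}. \tag{S.2}
$$
Hence $m/2\le|S_t|\le2m$ for $t\le T+1$. Every community also makes up at least a fraction $\kappa/2$ of each layer, and of $S_{T+2}$.

Let $Q_t=\sum_{i\in S_t,\,j\in S_{t+1}}w^t_{ij}$. Its mean over the random layers is at most $p^2n^2\gamma/T=md_0/T$. Reassigning one vertex changes it by at most $n\gamma$. By the bounded-differences inequality, with probability tending to one,
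$$
Q_t\le md_0/T+n^{5/3}\gamma\le C\kappa^7md_0\qquad(t\le T), \tag{S.3}
$$
where we used $n^{-1/3}p^{-2}\le C\kappa^9$.

Fix layers satisfying (S.2) and (S.3). The list $\mathcal L_t$ depends only on rows in $S_1,\ldots,S_{t-1}$, so it is independent of the rows in $S_t$. In round $t$ we condition on those earlier rows.

**Step 3: the lists become short.** We prove by induction that, for an absolute constant $C_1$,
$$
|\mathcal L_{t+1}|\le\exp(C_1\kappa^{-14}/u_t),\qquad 1\le t\le T. \tag{S.4}
$$
Split $x^\sigma$ into its light, intermediate, and heavy parts.

*Light part.* This is $x^{\sigma,u_{t-1}}$, which vanishes for $t=1$. For $t\ge2$, use Lemma 2 and the induction hypothesis. The light part is within $\epsilon/10$ of its mean for all $\sigma\in\mathcal L_t$, except with probability
$$
\exp\{(C_1\kappa^{-14}-c\kappa^{-64})/u_{t-1}\}\le\exp(-c\kappa^{-64}/2). \tag{S.5}
$$
The means have the form in Lemma 3, with $k\le2m$ and $0\le G_{ij}\le1/m$. For them, $k\|\mathbf G\|_F^2/|S_{t+1}|\le4$.

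*Intermediate part.* Its norm does not depend on $\sigma$. Multiplied by $d_0$, the norm is a sum of independent $[0,1]$-valued variables with total mean $Q_t/|S_{t+1}|\le C\kappa^7d_0$. By (S.1) and Chebyshev's inequality, the norm is at most $\epsilon/10$, except with probability $C/(\epsilon d_0)$.

*Heavy part.* By Markov's inequality, the expected number of heavy senders in $S_t$ is at most $2d_0/u_t$. The number of edges from $S_t$ to $S_{t+1}$, divided by $|S_{t+1}|$, has mean at most $2d_0$. By (S.1), both quantities are at most twice these bounds, except with probability $1/d_0$. Let $\mathbf G$ consist of the heavy rows of $\mathbf A_{S_t\times S_{t+1}}/d_0$. Then
$$
\frac{k\|\mathbf G\|_F^2}{|S_{t+1}|}\le\frac{4d_0}{u_t}\cdot\frac{4d_0}{d_0^2}=\frac{16}{u_t}.
$$

Apply Lemma 3 to the light means and to the heavy parts, and add the centers of the two covers. On the events above, $\{x^\sigma:\sigma\in\mathcal L_t\}$ is covered by at most $\exp(C_1\kappa^{-14}/u_t)$ balls of radius $4\epsilon/10$. The constant $C_1$ comes from Lemma 3 alone. Each ball contains at most one of the arrays chosen in round $t$, which proves (S.4).

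**Step 4: an accurate labeling survives.** For $\sigma:S_t\to[L]$, define
$$
\theta^\sigma_b=\frac1m\sum_{i\in S_t}B_{\pi(i)b}\,e_{\sigma(i)}\in\mathbb R^L,\qquad \bar x^\sigma_j=\theta^\sigma_{\pi(j)} .
$$
For $t\le T$ we have $\mathbb Ex^\sigma=\bar x^\sigma$. For $t=T+1$, the missing diagonal creates a difference of norm at most $1/m\le\epsilon/2$.

The list $\mathcal L_1$ contains $\pi|_{S_1}$. Suppose that $\mathcal L_t$ contains an accurate labeling $\sigma$, and select one using only $\pi$ and the earlier rows. After renaming its classes, (S.2) shows that $\theta^\sigma_b$ is within $C\kappa^5$ in $\ell_1$ of the vector $(\rho_aB_{ab})_a$, padded with zeros. Since $\Delta\ge\kappa$, the array $\bar x^\sigma$ is clustered, and its classes are the $K$ true communities.

By Lemma 2 with $u=1$, we have $\|x^\sigma-\bar x^\sigma\|_*\le\epsilon$, except with probability $\exp(-c\kappa^{-64})$. By maximality, some chosen array is within $\epsilon$ of $x^\sigma$, and hence within $2\epsilon$ of $\bar x^\sigma$. The procedure therefore selects a clustered array $y$ with $\|y-\bar x^\sigma\|_*\le4\epsilon$. Lemma 1, applied in both directions, shows that $y$ has $K$ classes and that its labeling is accurate. Thus $\mathcal L_{t+1}$ contains an accurate labeling.

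**Step 5: the final choice.** Since $u_T=1$, the union bound (S.5) in round $T+1$ applies to the whole array $x^\sigma$. So $\|x^\sigma-\bar x^\sigma\|_*\le\epsilon$ for every $\sigma\in\mathcal L_{T+1}$, accurate or not.

Each member of $\mathcal L_{T+2}$ therefore comes from a clustered array within $3\epsilon$ of an array that is constant on true communities. By Lemma 1, it has at most $K$ classes, and it is accurate if it has $K$. Step 4 supplies a member with $K$ classes, so the output is accurate.

Given the layers, the total failure probability is at most $CT\{(\epsilon d_0)^{-1}+\exp(-c\kappa^{-64}/2)\}\to0$. ∎

**Lemma 5 (Refinement).** *Suppose Assumption 1 holds. Let $\widetilde\pi$ be determined by the landmarks, their layers, and their rows. If it is accurate with probability tending to one, then (3.1) satisfies the conclusion of Theorem 1(a).*

*Proof.* With probability tending to one, $\widetilde\pi$ is accurate and $|\mathcal A|\le2\kappa^5n$. Condition on such an outcome and rename the classes to match $\pi$. The rows outside $\mathcal A$ remain independent with their original laws.

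Put $\mu_{ab}=d\rho_aB_{ab}\ge\kappa^2d$. The senders counted in $N_{aj}$ differ from $V_a$ in $O(\kappa^5n)$ vertices, so
$$
\mathbb EN_{aj}=\mu_{a\pi(j)}\{1+O(\kappa^3)\}. \tag{S.6}
$$
A fraction $O(\kappa^4)$ of $\widetilde\pi^{-1}(b)$ lies outside $V_b$, and $\mu_{ac}\le\mu_{ab}/\kappa$ for all $c$. Thus $\mathbb E\widehat\mu_{ab}=\mu_{ab}\{1+O(\kappa^3)\}$. Each sender contributes a term in $[0,1]$ to $\widehat\mu_{ab}$, so (S.1) gives $\operatorname{Var}\widehat\mu_{ab}\le d$. By Chebyshev's inequality, the event
$$
\mathcal E=\{|\widehat\mu_{ab}/\mu_{ab}-1|\le C\kappa^3\text{ for all }a,b\}
$$
fails with probability at most $K^2/(\kappa^{10}d)\to0$.

Suppose $\pi(j)=b$ and $c\ne b$. On $\mathcal E$, the decision $\widehat\pi(j)=c$ implies
$$
\sum_aN_{aj}\left(\log\frac{\mu_{ac}}{\mu_{ab}}+C\kappa^3\right)\ge\sum_a(\mu_{ac}-\mu_{ab})-C\kappa^3d. \tag{S.7}
$$
This event has deterministic coefficients and involves only column $j$, whose entries are independent. Hence the $N_{aj}$ are independent over $a$, and $\mathbb Ee^{vN_{aj}}\le\exp\{(e^v-1)\mathbb EN_{aj}\}$ for all real $v$. For $\tau\in[0,1]$, Chernoff's bound and (S.6) show that (S.7) has probability at most
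$$
\exp\Bigl\{\sum_a\bigl(\mu_{ab}^{1-\tau}\mu_{ac}^\tau-\mu_{ab}\bigr)-\tau\sum_a(\mu_{ac}-\mu_{ab})+C\kappa^3d\Bigr\}.
$$
Optimizing $\tau$ and summing over $c$ gives
$$
\mathbb E[\ell(\widehat\pi,\pi)\mathbf 1_{\mathcal E}]\le K\exp(-H_n+C\kappa^3d).
$$
Now $\kappa^3d\to\infty$, $\log K\le\kappa^3d$, and $\kappa^3d\le8\kappa H_n$ by (2.2). Markov's inequality gives the stated bound on the loss. If $\liminf H_n/\log n>1$, that bound is below $1/n$, so the loss is zero. ∎

### S.2.2 Proof of Theorem 1

Part (a) follows from Lemmas 4 and 5.

For part (b), suppose $H_n\le(1-\delta)\log n$ with $\delta>0$ fixed. By (2.2), $H_n\ge d^{0.98}/8$. Thus $d\le\log^2n$ and $\gamma\le1/4$.

Draw the labels independently from $\boldsymbol\rho$. Let each sender be active independently with probability $1/2$. An active sender emits independent edges with probabilities $2P_{ij}$, and an inactive sender emits none. Given the labels, this law satisfies (2.1).

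Reveal the active set $S$ and its labels to the estimator. With probability tending to one, $|S\cap V_a|$ is within $n^{2/3}$ of $n\rho_a/2$ for all $a$, and $|S^c|\ge n/3$. Condition on such revealed data. The pairs $(\pi(j),\mathbf A_{S,j})$, $j\notin S$, are independent and identically distributed, and they are independent of the rest of $\mathbf A$.

Let $F_b$ be the law of $\mathbf A_{S,j}$ given $\pi(j)=b$. Choose $b,c$ attaining the minimum in $H_n$, and put $\psi(\tau)=\log\sum_xF_b(x)^{1-\tau}F_c(x)^\tau$. Expanding each Bernoulli factor gives, uniformly on $[0,1]$,
$$
\psi(\tau)=-d\sum_a\rho_a\{(1-\tau)B_{ab}+\tau B_{ac}-B_{ab}^{1-\tau}B_{ac}^\tau\}+O(n\gamma^2+K\gamma n^{2/3}).
$$
The remainder is $o(1)$. Since $\psi$ is strictly convex and vanishes at 0 and 1, it has an interior minimizer $\tau_*$, with $\psi(\tau_*)=-H_n+o(1)$.

Let $F_*\propto F_b^{1-\tau_*}F_c^{\tau_*}$ and $\Lambda=\log(F_c/F_b)$. Under $F_*$, the mean of $\Lambda$ is $\psi'(\tau_*)=0$, and the coordinates are independent Bernoulli variables with parameters at most $2\gamma$. The function $\Lambda$ is affine, with coefficients bounded in absolute value by $\log(2/\kappa)$. Its variance is therefore at most $2d\log^2(2/\kappa)$. By Jensen's inequality,
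$$
\sum_x\min\{F_b(x),F_c(x)\}\ge e^{\psi(\tau_*)}\,\mathbb E_{F_*}e^{-|\Lambda|}\ge\exp\{-H_n-C\sqrt d\log d\}.
$$

For $j\notin S$, let $e_j$ be one minus the largest posterior probability of a label for $j$. The $e_j$ are independent, lie in $[0,1]$, and satisfy
$$
\mathbb Ee_j\ge\kappa\sum_x\min\{F_b(x),F_c(x)\}\ge\zeta:=\exp(-H_n-d^{2/3}).
$$
Since $d^{2/3}=o(H_n)$, we have $n\zeta\ge n^{\delta/2}$. Chernoff's bound gives $\sum_{j\notin S}e_j\ge n\zeta/6$ with probability tending to one.

Condition further on such an $\mathbf A$ and on any randomness of the estimator. For a fixed permutation $\varphi$, the events $\{\widehat\pi(j)\ne\varphi(\pi(j))\}$, $j\notin S$, are independent with probabilities at least $e_j$. Fewer than $n\zeta/12$ of them occur with probability at most $e^{-n\zeta/48}$. As $K\le\log^2n$, a union bound over permutations shows that, with probability tending to one,
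$$
\ell(\widehat\pi,\pi)\ge\zeta/12\ge e^{-(1+\kappa)H_n}.
$$
The last step uses $\kappa H_n\ge d^{0.97}/8$. The random labels are admissible with probability tending to one, so the same conclusion holds in the worst case over $\mathcal M_n$. ∎

## S.3 Proof of Theorem 2 (Left Eigenspaces)

The next lemma combines the characteristic-polynomial method cited in Section 1 with Hadamard's inequality, used as in the classical theory of Fredholm determinants. A determinant is linear in each row, which is why dependence within rows does no harm.

**Lemma 6.** *Let $\mathbf E=\mathbf X+\mathbf D$. Suppose $\mathbf X$ has independent centered real rows with $\mathbb EX_{ij}^2\le s^2/n$, and $\mathbf D$ is deterministic and diagonal with $\|\mathbf D\|\le s$. Let $\mathbf U$ be a fixed real matrix with $r$ orthonormal columns. For every $R>0$, with probability at least $1-Crs^2/R^2$, the spectral radius of $\mathbf E$ is below $R$ and*
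$$
\|\mathbf U^\top\mathbf E^k\|\le R^k\qquad\text{for all }k\ge1 .
$$

*Proof.* We may assume $R\ge16s$, since otherwise the claim is vacuous for large $C$. For complex $|z|\le2/R$, put $\boldsymbol\Omega=z(\mathbf I-z\mathbf D)^{-1}$. Then $\|\boldsymbol\Omega\|\le4/R$ and
$$
\mathbf I-z\mathbf E=(\mathbf I-z\mathbf D)(\mathbf I-\boldsymbol\Omega\mathbf X).
$$
Define
$$
f(z)=\det(\mathbf I-\boldsymbol\Omega\mathbf X),\qquad g(z)=\mathbf U^\top\operatorname{adj}(\mathbf I-\boldsymbol\Omega\mathbf X),\qquad v=16s^2/R^2\le1/16 .
$$

Write $\omega_S=\prod_{i\in S}(-\Omega_{ii})$. Multilinearity gives $f(z)=\sum_{S\subseteq[n]}\omega_S\det\mathbf X_{S,S}$. The minors are orthogonal in $L^2$: if $i$ belongs to exactly one of two sets, the product of their minors is linear in the independent centered row $i$. For $|S|=k$, Hadamard's inequality and row independence give
$$
\mathbb E(\det\mathbf X_{S,S})^2\le\prod_{i\in S}\mathbb E\|\mathbf X_{i,S}\|^2\le(ks^2/n)^k .
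$$
Hence
$$
\mathbb E|f(z)-1|^2\le\sum_{k\ge1}\binom nk(kv/n)^k\le\sum_{k\ge1}(ev)^k\le Cv .
$$

Next let $u$ be a column of $\mathbf U$. The $j$th entry of $u^\top\operatorname{adj}(\mathbf I-\boldsymbol\Omega\mathbf X)$ is the determinant of $\mathbf I-\boldsymbol\Omega\mathbf X$ with row $j$ replaced by $u^\top$. It equals
$$
\sum_{S\not\ni j}\omega_S\det\mathbf X^{S,j},
$$
where $\mathbf X^{S,j}$ is the principal submatrix on $S\cup\{j\}$ of $\mathbf X$ with row $j$ replaced by $u^\top$. The empty set contributes $u_j$. The terms are again orthogonal, and for $|S|=k$,
$$
\mathbb E(\det\mathbf X^{S,j})^2\le\|u_{S\cup\{j\}}\|^2\{(k+1)s^2/n\}^k .
$$
The sum of $\|u_{S\cup\{j\}}\|^2$ over such pairs $(S,j)$ is $(k+1)\binom{n-1}k$. Summing over the columns of $\mathbf U$ yields
$$
\mathbb E\|g(z)-\mathbf U^\top\|_F^2\le r\sum_{k\ge1}\frac{(k+1)^{k+1}}{k!}v^k\le r\sum_{k\ge1}(k+1)e^{k+1}v^k\le Crv .
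$$

The function $|f-1|^2+\|g-\mathbf U^\top\|_F^2$ is nonnegative and subharmonic. By the Poisson kernel bound, its maximum on $|z|\le1/R$ is at most three times its average on $|z|=2/R$. By Markov's inequality, that maximum is at most $1/100$, except with probability $Crv$.

On this event $f$ has no zero in $|z|\le1/R$, which proves the bound on the spectral radius. On the same disk, $\|g/f-\mathbf U^\top\|\le1/4$ and $\|(\mathbf I-z\mathbf D)^{-1}-\mathbf I\|\le1/15$. Since
$$
\mathbf U^\top(\mathbf I-z\mathbf E)^{-1}=(g/f)(\mathbf I-z\mathbf D)^{-1},
$$
the series $\sum_{k\ge1}z^k\mathbf U^\top\mathbf E^k$ has norm at most 1 there. Cauchy's coefficient estimate completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 6 to $\mathbf E=\mathbf Y-\mathbf P$ with $R=\eta\lambda$, and work on its event. Put
$$
\mathbf M=\mathbf U^\top\mathbf P\mathbf U,\qquad \mathbf V=\mathbf P\mathbf U\mathbf M^{-1},\qquad \mathbf G_k=\mathbf U^\top\mathbf E^k\mathbf V .
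$$
Then $\mathbf P=\mathbf V\mathbf M\mathbf U^\top$ and $\mathbf U^\top\mathbf V=\mathbf I$. Also $\eta\le\eta\|\mathbf V\|\le1/16$ and $\|\mathbf G_k\|\le(\eta\lambda)^k\|\mathbf V\|$.

*An invariant subspace.* On real $r\times r$ matrices with $\|\mathbf Z\|\le2/\lambda$, consider the continuous map
$$
\mathbf Z\longmapsto\mathbf M^{-1}-\sum_{k\ge1}\mathbf Z^{k+1}\mathbf G_k .
$$
Because $\sum_{k\ge1}(2\eta)^k\le3\eta$, its values have norm at most $(1+6\eta\|\mathbf V\|)/\lambda\le2/\lambda$. Brouwer's theorem gives a fixed point $\mathbf Z$. Define $\mathbf W=\sum_{k\ge0}\mathbf Z^k\mathbf U^\top\mathbf E^k$. Then
$$
\|\mathbf W-\mathbf U^\top\|\le3\eta,\qquad \mathbf Z\mathbf W\mathbf E=\mathbf W-\mathbf U^\top,\qquad \mathbf Z\mathbf W\mathbf V=\mathbf M^{-1}.
$$
So $\mathbf W$ has rank $r$, $\mathbf Z$ is invertible, and $\mathbf Z\mathbf W\mathbf Y=\mathbf W$. The row space of $\mathbf W$ is therefore left invariant under $\mathbf Y$. Its eigenvalues are those of $\mathbf Z^{-1}$, and they have modulus at least $\lambda/2$.

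*The other eigenvalues.* For $|z|\le4/\lambda$, let $\mathbf G(z)=\sum_{k\ge1}z^k\mathbf G_k$. Then $\|\mathbf G(z)\|\le4\eta\|\mathbf V\|/(1-4\eta)\le1/3$. Sylvester's determinant identity gives
$$
\det(\mathbf I-z\mathbf Y)=\det(\mathbf I-z\mathbf E)\,\det(\mathbf M)\,\det\{\mathbf M^{-1}-z\mathbf G(z)-z\mathbf I\}.
$$
The first two factors do not vanish on this disk. On its boundary,
$$
\|\mathbf M^{-1}-z\mathbf G(z)\|\le(1/4+1/3)|z|<|z|.
$$
Thus $\tau\{\mathbf M^{-1}-z\mathbf G(z)\}-z\mathbf I$ is invertible on the boundary for all $\tau\in[0,1]$. By the argument principle, the last factor has as many zeros in the disk as $\det(-z\mathbf I)$, namely $r$. Hence $\mathbf Y$ has exactly $r$ eigenvalues of modulus at least $\lambda/4$, proving (a).

It follows that $\widehat{\boldsymbol\Pi}$ projects onto the row space of $\mathbf W$. The two projectors have equal rank, so
$$
\|\widehat{\boldsymbol\Pi}-\mathbf U\mathbf U^\top\|=\|(\mathbf I-\widehat{\boldsymbol\Pi})\mathbf U\|\le\|\mathbf U-\mathbf W^\top\|\le3\eta .
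$$
This proves (b). ∎

## S.4 Proof of Theorem 3

Over the joint randomness of $\mathcal A$ and $\mathbf A$, the matrix $\mathbf Y$ of Section 3.2 has independent rows. Its mean is $\mathbf P-\operatorname{diag}(\mathbf P)$, and its entry variances are at most $\gamma/q$. We may thus take $s^2=d/q$ in Theorem 2.

We have $\|\mathbf P\|\le d$. In the orthonormal basis of community indicators, $\mathbf P$ is represented by $d\,\boldsymbol\Gamma\overline{\mathbf B}\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is diagonal with entries $\sqrt{n_a/(n\rho_a)}=1+O(\kappa^{19})$. Since $\|\overline{\mathbf B}\|\le1$, Assumption 2 gives $\sigma_r(\mathbf P^2)\ge\kappa d^2/2$. The identity $\mathbf P^2=\mathbf P\mathbf U(\mathbf U^\top\mathbf P\mathbf U)\mathbf U^\top$ then yields
$$
\sigma_r(\mathbf U^\top\mathbf P\mathbf U)\ge\lambda:=\kappa d/2 .
$$

Apply Theorem 2 with $\eta=\kappa^{10}$. Its failure probability is $O(\kappa^{72})$. The cutoff $\kappa d/6=\lambda/3$ selects exactly the $r$ large eigenvalues, so
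$$
\|\widehat{\boldsymbol\Pi}-\mathbf U\mathbf U^\top\|_F^2\le18r\eta^2\le18\kappa^{19}.
$$

The rows of $\mathbf U\mathbf U^\top$ are constant on communities. Call their values the centers. For $j\in V_b$ and $k\in V_c$ with $b\ne c$,
$$
\|\mathbf U\mathbf U^\top(e_j-e_k)\|\ge\frac{\|\mathbf P(e_j-e_k)\|}{d}=\frac1n\Bigl\{\sum_an_a(B_{ab}-B_{ac})^2\Bigr\}^{1/2}\ge\delta_0 .
$$
Call a vertex good if its row of $\widehat{\boldsymbol\Pi}$ is at distance less than $\delta_0/8$ from its center. Only $O(\kappa^{17}n)$ vertices are not good.

Any vertex selected by the greedy rule has an unlabeled good vertex within $\delta_0/4$. It is therefore within $3\delta_0/8$ of that vertex's center. The class it forms contains all good vertices of that community and no good vertex of another. Conversely, while the good vertices of a community are unlabeled, each of them qualifies for selection.

The rule thus forms exactly $K$ classes and labels every good vertex correctly. So $\widetilde\pi$ is accurate, and Lemma 5 applies. ∎

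## S.5 Proof of Theorem 4

Let $n=N^2$, so that $\gamma=N^{-3/2-2\delta}$. Take a noisy 3-XOR instance with sampling probability $\gamma$. Call a triple *positive* if it is observed with value $+1$. Given $x$, the triples $(f,g,h)$ are positive independently, with probabilities $\gamma(1/2+x_fx_gx_h/4)$.

Use $[N]^2$ as the vertex set, with the unobserved labels $\pi(f,g)=(x_f,x_g)$. These are admissible with probability tending to one, since their proportions deviate from $1/4$ by $O_P(n^{-1/4})$. Each sender $(f,g)$ independently follows one of two rules.

- With probability $2/3$, it links to every $(h,k)$ for which $(f,g,h)$ is positive.
- With probability $1/3$, it links to every $(h,k)$ for which $(f,g,k)$ is positive.

Delete self-loops. The construction takes polynomial time and does not use $x$.

Different senders use disjoint sets of triples, so the rows are independent given $x$. The probability of an edge from $(f,g)$ to a different vertex $(h,k)$ is
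$$
\gamma\left\{\frac12+\frac{x_fx_g(2x_h+x_k)}{12}\right\}.
$$
For admissible labels, the graph therefore has a law in $\mathcal M_n$. Its exact partition, restricted to the vertices $(f,f)$, determines $x$ up to sign. A polynomial-time estimator achieving exact recovery would contradict the hypothesis. ∎

## S.6 Proof of Proposition 1

Let $y_i,z_i,\xi_i,w_i$ be independent uniform signs. In both constructions, edges are independent given all the signs. The rows are then independent given $(y,z,w)$, because $\xi_i$ affects only row $i$.

(a) Put $\phi(t)=1+t/2$ and $\pi(i)=(y_i,z_i)$. Let $A_{ij}=0$ with probability
$$
\tfrac14\sqrt{\phi(y_iz_j)\phi(y_jz_i)}\;\phi(\xi_iw_j).
$$
Averaging over $\xi_i$ gives (2.1) with
$$
B_{(y,z),(y',z')}=1-\tfrac14\sqrt{\phi(yz')\phi(y'z)} .
$$
This matrix is positive and symmetric. Its columns are distinct, because column $(y',z')$ has its unique minimum in row $(z',y')$. An undirected edge is absent with probability
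$$
\tfrac1{16}\phi(y_iz_j)\phi(y_jz_i)\phi(\xi_iw_j)\phi(\xi_jw_i).
$$
The law of the observed graph is thus unchanged when $(y,z)$ is exchanged with $(\xi,w)$.

(b) Put $\pi'=y$ and $\pi=z$. Let $A_{ij}=1$ with probability $1/2+(y_iz_j+\xi_iw_j)/4$. The marginal block matrix is $B_{yz}=1/2+yz/4$. The law of $\mathbf A$ is unchanged by the same exchange.

In each case the exchange replaces the target $\pi$ by an independent uniform labeling $\pi^\dagger$ without changing the law of the data. The events $\{\ell(\widehat\pi,\pi)<1/5\}$ and $\{\ell(\widehat\pi,\pi^\dagger)<1/5\}$ therefore have equal probability.

If both occur, then $\pi$ and $\pi^\dagger$ agree, up to a permutation, on more than $3n/5$ vertices. This has probability $o(1)$. Each event thus has probability at most $1/2+o(1)$. Since the labels are admissible with probability tending to one, the worst-case claim follows. ∎
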